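# The Price of Determinism in Minimax Fair Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners for minimax group fairness usually return a lottery over classifiers. In the transparent model of strategic classification, one classifier is drawn from the lottery and published, so the fairness guarantee holds only on average over a draw that happens once. Without manipulation this is easy to repair: a single classifier can use continuous features as its random seed and reproduce all of the lottery's group error rates. Strategic agents, however, can move the seed. We determine how much this costs.

Suppose that each of $G$ groups has bounded density on $d\ge2$ coordinates, which an agent can move by at most $\tau$. For fixed $d$, the worst-case gap between the minimax error of a lottery and that of the best deterministic classifier has order $\tau G^{1/d}$ until $G$ reaches $G_0\asymp\tau^{-2d/(d+2)}$. After that it has order $\tau^{d/(d+2)}\log^{1/(d+2)}(2G/G_0)$, until it becomes constant. For many groups and small gaps we also find the dependence on $d$, up to absolute constants. The upper bound holds for arbitrary costs and lotteries, and a polynomial-time post-processing step attains it within a factor $O(\sqrt d)$. The lower bound uses Euclidean costs and two halfspaces, and holds against every classifier. Finally, for lotteries over halfspaces, the first-order price depends only on the *difference* between the groups' manipulation budgets.

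## 1 Introduction

A lender wants its error rate on the worst-served demographic group to be as small as possible. It knows that applicants will adjust their files once the rule is announced, and that some groups can afford larger adjustments than others. Diana, Sharifi-Malvajerdi and Vakilian (2024) give oracle-efficient learners for this problem under general costs. These learners output a lottery over classifiers. The lender draws one classifier and publishes it, and only then do the applicants respond. This transparency makes the learning problem convex.

It also means that every applicant faces the same draw. A lottery with error $1/G$ on each of $G$ groups may consist entirely of classifiers that misclassify one whole group. Can the lender publish a single classifier that is as fair as the lottery?

If applicants are passive, the answer is yes. The lender lets the last digits of an applicant's income select the classifier, and each group then experiences the whole lottery. A strategic applicant will change her income by a few dollars and select the classifier herself. To prevent this, the selection must be constant on cells that are much larger than the distance an applicant can move. But a few large cells leave little freedom to balance many groups. In this paper we resolve this tension, and show that no other kind of classifier can avoid it.

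### 1.1 Summary of Contributions

- We define the *price of determinism*: the largest amount by which the worst-group error of the best deterministic classifier can exceed that of a transparent lottery. We determine its order for every fixed $d\ge2$, every budget $\tau$ and every number of groups $G$ (Theorem 2.4). For many groups and small prices the bounds match up to absolute constants, and $\tau$ enters through $\tau\sqrt d$.

- For arbitrary costs, we turn any lottery into one classifier with nearly the same error on every group (Theorem 3.4). With $\log G$ usable coordinates, the loss is $O(\tau\sqrt{\log G})$. An efficient version works from samples and makes no calls to a learning oracle (Theorem 3.5). It therefore makes both oracle-efficient learners of Diana et al. deterministic.

- We prove a matching lower bound against all classifiers (Theorem 4.1). It holds for halfspaces and Euclidean costs, the setting of the experiments of Diana et al., and only one group needs a larger budget than the others.

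- For halfspaces and Euclidean budgets in $[\tau-\Delta,\tau]$, the price is $\Theta_d(\Delta G^{1/d})$ up to a term of order $\tau^2\log(1/\tau)$ for fixed $G$ (Theorems 4.1 and 5.1). With equal budgets, the first-order price disappears.

### 1.2 Related Work

**Strategic Classification.** We use the game of Hardt et al. (2016), with group-dependent costs as in Hu et al. (2019) and the objective of Diana et al. (2024). Braverman and Garg (2020) and Geary and Gouk (2025) study the accuracy gained by randomizing when agents do not see the draw. Ahmadi et al. (2023) and Hutton et al. (2026) study randomization in online learning. With a revealed draw and a single error rate, some classifier in the lottery is as good as the lottery. Our question arises only when there are several groups.

**Derandomization.** That randomness can be removed exactly for atomless distributions goes back to Dvoretzky, Wald and Wolfowitz (1951). Cotter et al. (2019) make this algorithmic by hashing. Larsen et al. (2024) derandomize multi-distribution learners when labels are consistent across groups, and prove hardness otherwise. Noarov and Roth (2026), Okoroafor (2026) and Casacuberta et al. (2026) fix one random seed on each cell of a partition. In all of these works the features stay put.

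Closest in motivation are Wu et al. (2022), who use locality-sensitive hashing, partly to deter manipulation. Their main guarantees concern pairs of nearby points and unmanipulated aggregate outputs, rather than group errors after best response. Adapting independent rounding on cells to our setting gives a loss of $O_d((\tau^d\log G)^{1/(d+2)})$. For $d=2$ and fixed $G$, this is $\sqrt\tau$, whereas the true price is $\tau$. We know of no earlier bounds on the price defined here, beyond the trivial multiplicative factor $G$.

**Splitting Measures.** We borrow the idea of alternating subdivision with a basic solution of a linear program from Alon and Graur (2020), who use it to split measures on an interval. There, every round costs the same number of cuts. In dimension $d\ge2$ the costs decay geometrically, which gives a sharp bound. The exponent $1/d$ is familiar from polynomial ham sandwich cuts and from the widths of Gromov (2003) and Guth (2009). Those concern bisection by a surface of zero thickness. We need arbitrary lotteries and walls of thickness $\tau$, and the thickness produces the second regime. We also use ball carving (Charikar et al., 1998), bit-by-bit rounding (Lovász et al., 1986), the smoothing argument of Ledoux (1994), and an embedding in the style of Kashin (1977).

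## 2 Model and Preliminaries

An agent has features $x\in\mathcal X$, a group $g\in[G]$ and a label $y\in\{0,1\}$. The law of $(x,y)$ in group $g$ is $D_g$. Moving from $x$ to $z$ costs $c_g(x,z)\ge0$, with $c_g(x,x)=0$. Facing a classifier $h:\mathcal X\to\{0,1\}$, the agent maximizes $h(z)-c_g(x,z)$. As in Diana et al., her feasible region is $\{z:c_g(x,z)<1\}$, so her outcome is
$$\bar h(x,g)=\mathbb 1\big[\exists z:\ c_g(x,z)<1,\ h(z)=1\big].$$
We assume that classifiers and outcomes are measurable. A *Euclidean cost with budget* $\tau_g$ is $\|x-z\|_2/\tau_g$, where budget $0$ means that the agent cannot move. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ depend only on $d$.

**Definition 2.1 (Strategic Error Rates).** Let $\ell_g(h)=\Pr_{D_g}[\bar h(x,g)\ne y]$. For a transparent lottery $p$ over classifiers, let $\ell_g(p)=\mathbb E_{h\sim p}\,\ell_g(h)$. We write $\boldsymbol\ell=(\ell_1,\dots,\ell_G)$.

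By Carathéodory's theorem, every lottery over a class has the same error vector as a lottery over at most $G+1$ members of that class. We therefore take $p$ to be supported on finitely many classifiers $h_1,\dots,h_T$.

Even without manipulation, derandomization needs some continuous variation in the features. We quantify this as follows.

**Definition 2.2 (Spread Instances).** An instance is *$(d,\tau,\rho)$-spread* if there is a measurable map $\pi:\mathcal X\to[0,1]^d$ such that, for every group $g$:

1. the law of $\pi(x)$ under $D_g$ has density at most $\rho$;
2. $c_g(x,z)<1$ implies $\|\pi(x)-\pi(z)\|_2\le\tau$.

Nothing is assumed about the remaining features, the labels, or the form of the costs. For example, take Euclidean budgets at most $\tau$ and features with bounded density in the unit cube, and let $\pi$ be the projection onto the cube. If instead some $d$ features have bounded density relative to a standard Gaussian, apply the Gaussian distribution function to each of them. Dropping coordinates of $\pi$ preserves both conditions.

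**Definition 2.3 (Price of Determinism).** Let $\Pi_d(\tau,G)$ be the supremum of
$$\inf_h\max_g\ell_g(h)-\max_g\ell_g(p)$$
over all $(d,\tau,2)$-spread instances with $G$ groups and all lotteries $p$. The infimum is over all classifiers.

For $s>0$, put $G_0=s^{-2d/(d+2)}$ and
$$\Phi_d(s,G)=\begin{cases}s\,G^{1/d}, & G\le G_0,\\[2pt] \min\Big\{1,\ s^{\frac d{d+2}}\big(\log_2\frac{2G}{G_0}\big)^{\frac1{d+2}}\Big\}, & G>G_0.\end{cases}$$
At $G=G_0$ both expressions equal $G_0^{-1/2}$. Our main result follows from Theorem 3.4 and from Theorem 4.1 with $\Delta=\tau$.

**Theorem 2.4 (The Price of Determinism).** *Let $d\ge2$, $G\ge2$, $\tau>0$ and $\Phi=\Phi_d(\tau\sqrt d,G)$. Then*
$$c\,30^{-d}\,\Phi\le\Pi_d(\tau,G)\le C\,\Phi .$$
*If $G\ge C^d$ and $\Phi\le C^{-d}$, then also $\Pi_d(\tau,G)\ge c\,\Phi$.*

### 2.1 Discrepancy Preliminaries

**Theorem 2.5 (Spencer, 1985; Lovett and Meka, 2015).** *For any $a_1,\dots,a_n\in[-1,1]^G$ there are signs such that $\|\sum_i\pm a_i\|_\infty\le C\sqrt{n\log(2+G/n)}$. They can be found in randomized polynomial time.*

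## 3 Arbitrary Costs: An Optimal Derandomizer

Take a finite partition of $[0,1]^d$ into measurable cells, and assign an index $j(Q)\in[T]$ to each cell $Q$. The resulting *patchwork* is the classifier $h(z)=h_{j(Q)}(z)$, where $Q$ is the cell containing $\pi(z)$.

Define $v(Q,j)\in\mathbb R^G$ by
$$v_g(Q,j)=\Pr_{D_g}\big[\pi(x)\in Q,\ \bar h_j(x,g)\ne y\big]\le\rho\operatorname{vol}(Q).$$
During the construction, each cell carries a lottery $p_Q$. The *nominal error* is
$$V=\sum_Q\sum_jp_Q(j)\,v(Q,j).$$
If every $p_Q$ equals $p$, then $V=\boldsymbol\ell(p)$. Splitting a cell, with each piece inheriting its lottery, does not change $V$.

The nominal error ignores agents who cross from one cell into another. Call $u\in[0,1]^d$ *exposed* if the closed ball of radius $\tau$ around $u$ meets two cells.

**Lemma 3.1 (Locality).** *A patchwork $h$ with nominal error $V$ satisfies $\|\boldsymbol\ell(h)-V\|_\infty\le\rho\operatorname{vol}(\text{exposed points})$.*

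*Proof.* Suppose $\pi(x)\in Q$ is not exposed. Then $\pi$ maps the agent's whole feasible region into $Q$, and $h=h_{j(Q)}$ on that region. Hence $\bar h(x,g)=\bar h_{j(Q)}(x,g)$. The remaining agents have probability at most $\rho$ times the exposed volume. ∎

We need two ways of rounding the lotteries. The first is exact but leaves some cells undecided.

**Lemma 3.2 (Sparse Rounding).** *Given finitely many cells with lotteries, one can find in polynomial time new lotteries with the same nominal error, all but at most $G$ of which are point masses.*

*Proof.* With $n$ cells, the admissible lotteries form a nonempty polytope defined by nonnegativity and $n+G$ equations. A vertex has at most $n+G$ nonzero coordinates, and each cell accounts for at least one. ∎

The second decides every cell but is approximate.

**Lemma 3.3 (Discrepancy Rounding).** *Suppose there are at most $n$ cells and all $v_g(Q,j)\le b$. Then some assignment has nominal error $V$ with*
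$$\|V-\boldsymbol\ell(p)\|_\infty\le Cb\sqrt{n\log(2+G/n)}.$$
*If the weights of $p$ are multiples of $2^{-K}$, it can be found in randomized time polynomial in $n$, $G$ and $2^K$.*

When $G$ is small, we apply Lemma 3.2, subdivide only the undecided cells, and repeat. Each round halves our bound on the undecided volume, while the fraction of it exposed by new walls grows by only $2^{1/d}$. The total exposure is therefore a geometric series. When $G$ is large, we use fewer cells than groups and apply Lemma 3.3 once.

**Theorem 3.4 (Existence).** *Let the instance be $(d,\tau,\rho)$-spread with $d\ge2$. For every lottery $p$ there is a patchwork $h$ with*
$$\|\boldsymbol\ell(h)-\boldsymbol\ell(p)\|_\infty\le C\rho\min\big\{\tau\sqrt d\,G^{1/d},\ \Phi_d(\tau\sqrt d,G)\big\}.$$

If $d\ge\log_2G$, we may keep only $\max\{2,\lceil\log_2G\rceil\}$ coordinates of $\pi$. The loss is then $O(\rho\tau\sqrt{\log G})$, whatever the dimension. By Theorem 2.4, the order $\tau\sqrt{\log G}$ is attained for some $d=\Theta(\log G)$ when $\tau$ is small.

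The proof of Theorem 3.4 builds its cells from balls. Using boxes costs a factor $O(\sqrt d)$ and gives a simple learner.

> **Algorithm 1: Derandomization by Boxes**
>
> **Input:** a lottery $p$ on $h_1,\dots,h_T$, a sample $S$, the map $\pi$, a depth $I$.
>
> 1. Use the empirical frequencies $\hat v(Q,j)$ on $S$ in place of $v(Q,j)$.
> 2. Start with one active box, $[0,1]^d$, carrying the lottery $p$.
> 3. For $i=0,\dots,I-1$:
>    - Halve every active box along coordinate $(i\bmod d)+1$. Both halves inherit its lottery.
>    - Apply Lemma 3.2 to the active boxes.
>    - Deactivate every box whose lottery is now a point mass.
> 4. Assign $h_1$ to the boxes that are still active.
>
> **Output:** the resulting patchwork.

For $G>G_0$ we instead halve all boxes down to a fixed depth and apply Lemma 3.3.

**Theorem 3.5 (Efficient Derandomization).** *Let the instance be $(d,\tau,\rho)$-spread with $d\ge2$, and suppose that $\pi$ and the outcomes $\bar h_1,\dots,\bar h_T$ can be evaluated efficiently. Let $\gamma,\delta\in(0,1)$. There is a randomized polynomial-time algorithm that, with probability at least $1-\delta$, outputs a patchwork $h$ of $O(G\log(2\rho G/\gamma))$ boxes with*
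$$\|\boldsymbol\ell(h)-\boldsymbol\ell(p)\|_\infty\le C\rho\sqrt d\;\Phi_d(\tau\sqrt d,G)+\gamma,$$
*provided that the sample is independent of $p$ and its group sizes satisfy*
$$\min_gn_g\ge\frac{CG}{\gamma^2}\Big(\log\frac{2\rho G}\gamma\,\log(2T)+\log\frac{2G}\delta\Big).$$

Overall error is a convex combination of group errors, so it is preserved to the same accuracy. We can therefore apply Theorem 3.5 to the output of either Algorithm 2 or Algorithm 3 of Diana et al. This gives deterministic, oracle-efficient learners for both of their objectives: minimax fairness, and least overall error subject to minimax fairness. Their guarantees weaken by the additive term above, and the benchmark is still the best lottery.

Appendix A contains the remaining proofs for this section.

## 4 Euclidean Costs: A Matching Lower Bound

Could a classifier that is not a patchwork do better? We show that it cannot.

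**Theorem 4.1 (Lower Bound).** *Let $d\ge2$, $G\ge2$, $0<\Delta\le\tau$ and $\Phi=\Phi_d(\Delta\sqrt d,G)$. There is an instance on $\mathbb R^d$ with the following properties.*

- *Each group has density at most $2$ on $[0,1]^d$.*
- *Costs are Euclidean. One group has budget $\tau$ and all others have budget $\tau-\Delta$.*
- *A lottery over two halfspaces has error $1/2$ on every group.*
- *Every classifier $h$ has $\max_g\ell_g(h)\ge\frac12+c\,30^{-d}\Phi$. If $G\ge C^d$ and $\Phi\le C^{-d}$, then $\max_g\ell_g(h)\ge\frac12+c\,\Phi$.*

Groups 1 and 2 are uniform on the cube. Group 1 has label $1$ and budget $\tau-\Delta$. Group 2 has label $0$ and budget $\tau$. Every other group has label $1$, budget $\tau-\Delta$, and a density chosen below. The lottery is a fair coin between two distant halfspaces, one accepting everyone and one rejecting everyone.

Fix a classifier $h$. Let $A\subseteq\mathbb R^d$ be the set of points from which an agent with budget $\tau-\Delta$ is accepted. On the cube, put
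$$\alpha=\operatorname{vol}(A\cap[0,1]^d),\qquad q=\mathbb 1_A-\alpha .$$
We extend functions on the cube by even reflection to the torus $\mathbb R^d/(2\mathbb Z)^d$, with its uniform probability measure. Fourier coefficients $\hat q(\xi)$ refer to the characters $e^{\mathrm i\pi\xi\cdot x}$, $\xi\in\mathbb Z^d$.

Group 2 can enter $A$ from distance $\Delta$. To serve groups 1 and 2 well, $A$ must therefore fill half of the cube and have a small boundary. This forces $q$ to have substantial weight on low frequencies.

**Lemma 4.2 (Small Error Forces Low Frequencies).** *Let $K\ge1$ and $\varepsilon\le\min\{1/40,\,K\Delta/16\}$. If $\ell_1(h),\ell_2(h)\le\frac12+\varepsilon$, then*
$$\sum_{\|\xi\|_2<K}|\hat q(\xi)|^2\ge\tfrac1{16}.$$

The other groups are designed so that any such $q$ treats one of them badly.

**Lemma 4.3 (Test Functions).** *Let $M,m,k$ be positive integers with $mk\ge(50M)^d$. There is a family $\mathcal F$ of at most $200\,m2^k$ functions $[0,1]^d\to[-1,1]$ with the following property. For every $q:[0,1]^d\to[-1,1]$ with $\sum_{\|\xi\|_2<M\sqrt d}|\hat q(\xi)|^2\ge\frac1{16}$, some $f\in\mathcal F$ has*
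$$\int qf\le-\frac{30^{-d}}{64\sqrt m}.$$

Each $f\in\mathcal F$ becomes a group with density $1+\frac12(f-\int f)$. Appendix B proves both lemmas and chooses the parameters.

**Remark 4.4.** The error level $1/2$ is only a convenience. Let $\tau\le1$ and $\lambda\in(0,1]$. Translate a $1-\lambda$ fraction of each group by $10$ along the first axis, to the right for label $1$ and to the left for label $0$. A fair coin between $\{z_1\ge-5\}$ and $\{z_1\ge5\}$ now has error $\lambda/2$ on every group. The lower bound for deterministic classifiers is multiplied by $\lambda$, and the instance is $(d,\tau,42)$-spread.

## 5 Halfspaces: The Role of Unequal Budgets

The lower bound is driven by the budget gap $\Delta$. For halfspaces this is unavoidable. A classifier can anticipate the common budget $\tau-\Delta$ by retreating that far from every wall. Only the excess $\Delta$ then leaks through, apart from second-order effects at corners.

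**Theorem 5.1 (Only the Budget Gap Matters to First Order).** *Let $d\ge2$ and $0\le\Delta<\tau\le1/2$. Suppose that each group has density at most $\rho$ on $[0,1]^d$ and a Euclidean budget in $[\tau-\Delta,\tau]$. For every lottery $p$ over halfspaces there is a classifier $h$ with*
$$\|\boldsymbol\ell(h)-\boldsymbol\ell(p)\|_\infty\le C_d\,\rho\Big(\Delta\,G^{1/d}+\tau^2G^2\log\frac1\tau\Big).$$

Fix $d$ and $G$, and let $\tau\to0$ with $\Delta/\tau$ constant. By Theorems 4.1 and 5.1, the worst-case price for halfspace lotteries is $\Theta_d(\Delta G^{1/d})$ when $\Delta>0$. When $\Delta=0$ it is $O(\tau^2\log(1/\tau))$. The proof is in Appendix C.

## 6 Conclusion and Discussion

A transparent lottery can be replaced by one published classifier at a price that we have determined for every fixed dimension $d\ge2$. For a fixed number of groups, the price is linear in the manipulation budget. For halfspaces, it is to first order a price of unequal budgets.

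Several questions remain. Our constants are not sharp in $d$ outside the range in Theorem 2.4, and we do not treat $d=1$. The bounds are additive and should improve when the lottery's error is very small. We do not know whether the second-order term in Theorem 5.1 is necessary. Finally, our classifiers lie outside the original hypothesis class, and we have not evaluated them experimentally.

## A Missing Proofs of Section 3

### A.1 Proof of Lemma 3.3

Pad the partition with empty cells so that it has exactly $n$. Suppose first that $p$ is uniform on a list of $2^K$ indices, with repetitions allowed, and give each cell a copy of this list.

When the lists have length $2^t$, split each list into pairs. A pair $(j,j')$ in cell $Q$ defines a vector $v(Q,j)-v(Q,j')\in[-b,b]^G$. There are $n2^{t-1}$ pairs in total. Keeping one index from each pair changes the nominal error by $2^{-t}$ times a signed sum of these vectors, and we may choose the signs freely. By Theorem 2.5, the change in every coordinate can be made at most
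$$Cb\,2^{-t/2}\sqrt{n\log(2+G/n)}.$$
Summing over $t=K,\dots,1$ proves the claim.

For general $p$, approximate its weights by dyadic rationals. There are finitely many assignments, so one of them satisfies the bound in the limit. ∎

### A.2 Proof of Theorem 3.4

Put $s=\tau\sqrt d$.

**Lemma A.1 (Ball Carving).** *Let $W\subseteq[0,1]^d$ be measurable and $\beta\in(0,1]$. There is a finite partition of the cube into cells of volume at most $\beta$ whose exposed points in $W$ have volume at most $10s\beta^{-1/d}\operatorname{vol}(W)$.*

*Proof.* Let $R$ be the radius of a ball of volume $\beta$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $R\ge\beta^{1/d}\sqrt d/5$.

Draw centers independently and uniformly from $[-R-\tau,1+R+\tau]^d$. Assign each point of the cube to the first center within distance $R$. Almost surely, finitely many centers cover the cube.

Fix $u$ and suppose $\tau<R$. The first center within distance $R+\tau$ of $u$ is uniform in that ball. If it lies within distance $R-\tau$, then $u$ is not exposed. So $u$ is exposed with probability at most
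$$1-\Big(\frac{R-\tau}{R+\tau}\Big)^d\le\frac{2d\tau}R\le10s\beta^{-1/d}.$$
If $\tau\ge R$, the last bound exceeds $1$ and holds trivially. Integrate over $W$ and choose a realization that is no worse than the mean. ∎

**The bound $C\rho sG^{1/d}$.** Start with the cube as the only active cell, carrying $p$. In round $i=0,1,\dots$, let $W_i$ be the union of the active cells.

Apply Lemma A.1 to $W_i$ with $\beta_i=2^{-i}/G$, and cut every active cell by the resulting partition. Apply Lemma 3.2 to the pieces and deactivate those with a point mass. The nominal error remains $\boldsymbol\ell(p)$. At most $G$ cells stay active, so $\operatorname{vol}(W_{i+1})\le2^{-i}$. Thus $\operatorname{vol}(W_i)\le2^{1-i}$ for every $i\ge0$.

Stop after $I$ rounds and assign $h_1$ to the active cells. This changes each coordinate of the nominal error by at most $\rho2^{1-I}$.

Suppose $u$ is exposed in the final partition, and let $i$ be the first round after which its ball, intersected with the cube, is not contained in its cell. Then $u\in W_i$, and $u$ is exposed in the partition chosen in round $i$. Since $d\ge2$, the exposed volume is at most
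$$\sum_{i\ge0}2^{1-i}\cdot10s\,(2^iG)^{1/d}\le\frac{20\,sG^{1/d}}{1-2^{-1/2}}\le70\,sG^{1/d}.$$
For large $I$, Lemma 3.1 gives a loss of at most $71\rho sG^{1/d}$. This also proves the bound $C\rho\Phi_d(s,G)$ when $G\le G_0$.

**The case $G>G_0$.** We may assume $\Phi_d(s,G)<1$, so that $s<1$ and $G_0>1$. Put
$$\kappa=\log_2(2G/G_0),\qquad N=\big\lceil G_0\,\kappa^{d/(d+2)}\big\rceil .$$
Apply Lemma A.1 to the whole cube with $\beta=1/N$. Merge cells greedily into at most $2N$ sets, each of volume at most $2/N$. Merging exposes no new points.

Lemmas 3.1 and 3.3 now give a patchwork with loss at most
$$C\rho\Big(sN^{1/d}+\sqrt{\log(2+G/N)/N}\Big).\tag{1}$$
Since $\log_2(2+G/N)\le2\kappa$, both terms in the parentheses are $O(s^{d/(d+2)}\kappa^{1/(d+2)})$. Taking the better of the two patchworks proves the theorem. ∎

### A.3 Proof of Theorem 3.5

A *box tree* is obtained from the cube by repeated halving, where a box of depth $i$ is halved along coordinate $(i\bmod d)+1$. Its leaves form a partition.

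**Lemma A.2 (Walls of a Box Tree).** *If a box tree halves at most $L\ge1$ boxes at each depth, its exposed points have volume at most $8d\tau L^{1/d}$.*

*Proof.* Let $u$ be exposed. Take the deepest box of the tree that contains the part of the $\tau$-ball around $u$ lying in the cube. This box is halved, and $u$ is within $\tau$ of the cutting hyperplane.

A box of depth $i$ has volume $2^{-i}$, and its halved side has length at least $2^{-i/d}$. It therefore contains at most $2\tau2^{-i(1-1/d)}$ volume of such points. The total is at most
$$2\tau\sum_{i\ge0}\min\{2^i,L\}\,2^{-i(1-1/d)}\le2\tau L^{1/d}\Big(\frac1{1-2^{-1/d}}+\frac1{1-2^{-1/2}}\Big)\le8d\tau L^{1/d}.\qquad∎$$

Keep $s=\tau\sqrt d$, and let $I=\lceil\log_2(2\rho G/\gamma)\rceil$ and $B=4GI$.

**Generalization.** There are at most $(4T)^B$ box trees with at most $B$ leaves and an index in $[T]$ on each leaf. For each of them, the nominal error of a group is the mean of a $\{0,1\}$-valued variable.

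Condition on the group sizes. By Hoeffding's inequality and a union bound, with probability $1-\delta/3$ all empirical nominal errors are within $\gamma/4$ of their true values. By linearity, the same holds for trees with lotteries on their leaves. This includes the one-leaf tree carrying $p$.

**The case $G\le G_0$.** Run Algorithm 1. It halves at most $G$ boxes at each depth, so it has at most $GI+1\le B$ leaves.

The loop preserves the empirical nominal error exactly. The true nominal error after the loop is therefore within $\gamma/2$ of $\boldsymbol\ell(p)$. Step 4 changes it by at most $\rho G2^{-I}\le\gamma/2$. Lemmas 3.1 and A.2 add at most $8\rho d\tau G^{1/d}=8\rho\sqrt d\,\Phi_d(s,G)$.

**The case $G>G_0$.** Again assume $\Phi_d(s,G)<1$. Use the complete box tree with $N$ leaves, where $N$ is the least power of two that is at least $G_0\kappa^{d/(d+2)}$. Then $N\le2G_0\kappa\le4G\le B$.

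By a Chernoff bound, with probability $1-\delta/3$ every leaf has empirical mass at most $2\rho/N$ in every group. Round the weights of $p$ to multiples of $2^{-K}$, where $2^K$ is the least power of two that is at least $4T/\gamma$. This changes errors by at most $\gamma/4$.

Apply Lemma 3.3 to $\hat v$ with $b=2\rho/N$, repeating its randomized steps to make the failure probability at most $\delta/3$. By Lemmas 3.1 and A.2, the loss is at most $\gamma$ plus the expression (1) with its first term multiplied by $\sqrt d$. ∎

## B Missing Proofs of Section 4

Unless stated otherwise, volumes refer to the cube and norms to the torus.

### B.1 Proof of Lemma 4.2

Let $A'$ be the set of points from which group 2 is accepted. It contains $A$ and every point at distance less than $\Delta$ from $A$. The assumption gives
$$\tfrac12-\varepsilon\le\alpha\le\operatorname{vol}(A')\le\tfrac12+\varepsilon,$$
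so $\operatorname{vol}(A'\setminus A)\le2\varepsilon$.

Let $\varphi(x)=\max\{0,\,1-\operatorname{dist}(x,A)/\Delta\}$ on the cube. This function is $(1/\Delta)$-Lipschitz. It equals $1$ on $A$ and $0$ outside $A'$, and its gradient vanishes almost everywhere on those two sets. Hence
$$\|\varphi-\mathbb 1_A\|_1\le2\varepsilon,\qquad\int\|\nabla\varphi\|_2\le2\varepsilon/\Delta .$$

Let $Uf(x)=\mathbb Ef(x+Z)$, where $Z$ is a centered Gaussian vector with independent coordinates of variance $K^{-2}$. Integrating along segments and using translation invariance,
$$\|\varphi-U\varphi\|_1\le\mathbb E\int|\nabla\varphi\cdot Z|\le\frac{2\varepsilon}{K\Delta}\le\frac18 .$$
Since $U$ is an $L^1$ contraction that fixes constants, $\|q-Uq\|_1\le4\varepsilon+\frac18$.

The operator $U$ multiplies $\hat q(\xi)$ by $\exp(-\pi^2\|\xi\|_2^2/2K^2)$. Let $E$ be the sum in the statement of the lemma. Since $\|q\|_2\le\frac12$,
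$$\|Uq\|_1\le\|Uq\|_2\le\sqrt E+\tfrac12e^{-\pi^2/2}.$$
Finally, $\|q\|_1=2\alpha(1-\alpha)\ge\frac12-2\varepsilon^2$. Combining these bounds with $\varepsilon\le1/40$ gives
$$\sqrt E\ge\tfrac12-2\varepsilon^2-4\varepsilon-\tfrac18-\tfrac12e^{-\pi^2/2}\ge\tfrac14 .\qquad∎$$

### B.2 Proof of Lemma 4.3

**Lemma B.1 (Sign Vectors).** *There is a set $\mathcal Z\subseteq\{\pm1\}^{mk}$ of size at most $200\,m2^k$ such that every $a\in\mathbb R^{mk}$ satisfies $\min_{\zeta\in\mathcal Z}\langle\zeta,a\rangle\le-\|a\|_1/(4\sqrt m)$.*

*Proof.* Draw $r_1,\dots,r_L$ independently and uniformly from $\{\pm1\}^m$, with $L=200m$. For a unit vector $b$, Khintchine's inequality gives $\mathbb E|\langle r_1,b\rangle|\ge1/\sqrt3$.

Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\mathbb E\sup_{\|b\|_2=1}\Big|\frac1L\sum_l|\langle r_l,b\rangle|-\mathbb E|\langle r_1,b\rangle|\Big|\le4\,\mathbb E\Big\|\frac1L\sum_lr_l\Big\|_2\le4\sqrt{m/L}<0.29 .$$
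So some choice of the $r_l$ satisfies $\frac1L\sum_l|\langle r_l,b\rangle|\ge\|b\|_2/4$ for all $b\in\mathbb R^m$.

Let $\mathcal Z$ consist of the vectors $(\pm r_l,\dots,\pm r_l)$, for all $l$ and all $2^k$ choices of signs. Split $a$ into blocks $a^1,\dots,a^k\in\mathbb R^m$. By averaging over $l$, some $l$ satisfies
$$\sum_t|\langle r_l,a^t\rangle|\ge\frac14\sum_t\|a^t\|_2\ge\frac{\|a\|_1}{4\sqrt m}.$$
Choose the signs so that each block contributes $-|\langle r_l,a^t\rangle|$. ∎

**A kernel.** For a positive integer $t$, let $\Lambda_t=\{\xi\in\mathbb Z^d:\|\xi\|_1\le tdM\}$. The unit cubes centered at these points lie in the $\ell_1$ ball of radius $tdM+d/2$. Therefore
$$|\Lambda_t|\le\frac{(2tdM+d)^d}{d!}\le\big(e(2tM+1)\big)^d .$$
The set $\Lambda_1$ contains $\{-M,\dots,M\}^d$, so $|\Lambda_1|/|\Lambda_2|\ge(2e)^{-d}$. It also contains every $\xi$ with $\|\xi\|_2<M\sqrt d$.

Define
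$$\psi(x)=\frac1{|\Lambda_2|}\Big|\sum_{\xi\in\Lambda_2}e^{\mathrm i\pi\xi\cdot x}\Big|^2 .$$
This kernel is even and nonnegative, has integral $1$, and has frequencies in $\Lambda_4$. For $\eta\in\Lambda_1$ we have $\Lambda_1\subseteq\Lambda_2\cap(\Lambda_2+\eta)$, so
$$\hat\psi(\eta)=\frac{|\Lambda_2\cap(\Lambda_2+\eta)|}{|\Lambda_2|}\ge(2e)^{-d}.$$

**A quadrature rule.** The real trigonometric polynomials with frequencies in $\Lambda_8$ form a space that contains the constants and has dimension $|\Lambda_8|\le(50M)^d\le mk$. By Carathéodory's theorem, there are points $x_1,\dots,x_{mk}$ and weights $w_i\ge0$ such that $\int P=\sum_iw_iP(x_i)$ for every $P$ in this space.

**The test functions.** For $\zeta\in\mathcal Z$, put
$$f_\zeta(x)=\sum_i\zeta_iw_i\,\psi(x-x_i).$$
The quadrature rule gives $|f_\zeta(x)|\le\sum_iw_i\psi(x-x_i)=1$. Average $f_\zeta$ over the $2^d$ coordinate reflections and restrict it to the cube. This preserves the bound and the integral against any evenly extended $q$. Let $\mathcal F$ be the resulting family.

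Now let $q$ be as in the lemma. Put $\tilde q=\psi*q$ and $a_i=w_i\tilde q(x_i)$, so that $\int qf_\zeta=\langle\zeta,a\rangle$. We have $|\tilde q|\le1$, and $\tilde q^{\,2}$ has frequencies in $\Lambda_8$. Hence
$$\|a\|_1\ge\sum_iw_i\tilde q(x_i)^2=\int\tilde q^{\,2}\ge(2e)^{-2d}\sum_{\xi\in\Lambda_1}|\hat q(\xi)|^2\ge\frac{30^{-d}}{16}.$$
Lemma B.1 completes the proof. ∎

### B.3 Proof of Theorem 4.1

Put $s=\Delta\sqrt d$. In the instances below, any unspecified groups are copies of group 1. For a classifier $h$, write $\varepsilon=\max_g\ell_g(h)-\frac12$.

**The case $\Phi<10^5s$.** Groups 1 and 2 suffice. For $K=1$, the sum in Lemma 4.2 is $|\hat q(0)|^2=0$. The hypothesis of that lemma must therefore fail, and
$$\varepsilon>\min\{1/40,\,\Delta/16\}\ge c\,\Phi/\sqrt d\ge c\,30^{-d}\Phi .$$

**The case $\Phi\ge10^5s$.** Let $M=\lfloor\Phi/(10^5s)\rfloor\ge1$ and $N=(50M)^d$. Then
$$sM\ge\frac{\Phi}{2\cdot10^5},\qquad N\le2000^{-d}(\Phi/s)^d .$$
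We claim that there are positive integers $m,k$ with
$$mk\ge N,\qquad2+200\,m2^k\le G,\qquad m\le2000^{-d}\Phi^{-2}+1.\tag{2}$$

- If $G\le G_0$, then $(\Phi/s)^d=G\le G_0\le\Phi^{-2}$. Take $k=1$ and $m=N\le2000^{-d}G$.

- If $G>G_0$, put $\kappa=\log_2(2G/G_0)$. Then $(\Phi/s)^d\le\kappa\Phi^{-2}$. Take $k=\lceil\kappa\rceil$ and $m=\lceil N/k\rceil$, which gives the first and third conditions. Since $s\le10^{-5}$, we have $G_0\ge1/s\ge10^5$ and $\Phi^{-2}\le G_0$. Thus $m\le G_0/50000$. Together with $2^k\le4G/G_0$, this gives the second condition.

Take $\mathcal F$ from Lemma 4.3. For each $f\in\mathcal F$, add a group with label $1$, budget $\tau-\Delta$ and density $1+\frac12(f-\int f)\in[0,2]$. By (2), there are enough groups to do so.

The group belonging to $f$ is accepted with probability $\alpha+\frac12\int qf$, which must be at least $\frac12-\varepsilon$. Group 2 forces $\alpha\le\frac12+\varepsilon$. Therefore $\int qf\ge-4\varepsilon$ for every $f\in\mathcal F$.

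Apply Lemma 4.2 with $K=M\sqrt d$, followed by Lemma 4.3. We obtain
$$\varepsilon\ge\min\Big\{\frac1{40},\ \frac{sM}{16},\ \frac{30^{-d}}{256\sqrt m}\Big\}\ge c\min\{\Phi,\,30^{-d}\}.$$
The last step uses the third condition of (2) and $\sqrt{2000}>30$. Since $\Phi\le1$, this proves the bound $c\,30^{-d}\Phi$.

**Absolute constants.** Suppose that $G\ge C^d$ and $\Phi\le C^{-d}$, with $C\ge10^5$. If $G\le G_0$, then $\Phi/s=G^{1/d}\ge C$. If $G>G_0$, then $s^{d/(d+2)}\le\Phi\le C^{-d}$, and so $\Phi/s\ge s^{-2/(d+2)}\ge C^2$. Either way we are in the second case, and $\Phi\le30^{-d}$ gives $\varepsilon\ge c\,\Phi$. ∎

## C Missing Proofs of Section 5

**Proof of Theorem 5.1.** We may assume that $p$ is supported on at most $G+1$ halfspaces
$$H_j=\{z:w_j\cdot z+b_j\ge0\},\qquad\|w_j\|_2=1 .$$
Constant classifiers can be replaced by distant halfspaces. Put $\tau_0=\tau-\Delta>0$ and $A_j=\{x:w_j\cdot x+b_j>-\tau_0\}$. The open ball $B(z,\tau_0)$ lies in $A_j$ exactly when $z\in H_j$.

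**The partition.** For a uniformly random orthonormal frame, the sine of the angle between a given axis and a given $w_j$ is below $\theta$ with probability at most $C_d\theta$. By a union bound, some frame has all these sines at least $\theta=c_d/G$. We work in that frame.

Take an axis-parallel cube of side $\sqrt d+2$, concentric with the support cube. Run Algorithm 1 on it, using the true vectors $v(Q,j)$, until the active boxes are cubes with side in $[5\tau,10\tau)$. This produces $O_d(G\log(1/\tau))$ leaves, all with sides at least $5\tau$. Only Step 4 changes the nominal error, so
$$\|V-\boldsymbol\ell(p)\|_\infty\le\rho G(10\tau)^d\le C_d\,\rho G\tau^2 .$$

**The classifier.** Let $P=\bigcup_Q(Q\cap A_{j(Q)})$, and set $h(z)=1$ exactly when $B(z,\tau_0)\subseteq P$.

For $x$ in the support, let $K_x$ be the closed axis-parallel cube of side $4\tau$ centered at $x$. It lies inside the root cube. The outcome of an agent at $x$ depends only on $P\cap K_x$. Two consequences follow directly from the definition of $h$.

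1. If $P$ agrees with $A_j$ on $K_x$, the agent has the same outcome as under $H_j$.
2. Suppose that $P$ agrees on $K_x$ with a set $S$ that is empty, all of $\mathbb R^d$, or a halfspace. Then the agent is accepted if $x$ is interior to $S$, and rejected if $\operatorname{dist}(x,S)>\Delta$.

By the first, every $x$ with $K_x$ inside one leaf receives its nominal outcome.

**Exceptional points.** Call $x$ *exceptional* if, for some leaf $Q$, the cube $K_x$ meets either

- two facet hyperplanes of $Q$, or
- one facet hyperplane of $Q$ and the hyperplane $\partial A_{j(Q)}$.

The cube $K_x$ is too small to meet two parallel facet hyperplanes of one leaf. So in either case $x$ lies in two slabs of width $O_d(\tau)$ whose normals make an angle with sine at least $\theta$. Within the root cube, such an intersection has volume at most $C_d\tau^2/\theta$. Summing over the leaves, the exceptional points have volume at most $C_d\tau^2G^2\log(1/\tau)$.

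**The remaining points.** Suppose that $x$ is not exceptional and $K_x$ meets more than one leaf. Each such leaf intersects $K_x$ in the part of $K_x$ on one side of an axis-parallel hyperplane. Two such parts are disjoint only if they face opposite ways along the same axis. Hence exactly two leaves meet $K_x$, and they are separated by a common hyperplane $F$.

For each of these leaves, $A_{j(Q)}$ either contains $K_x$ or misses it. So $P\cap K_x$ is empty, all of $K_x$, or one side of $F$. If $\operatorname{dist}(x,F)>\Delta$, the second consequence shows that the agent is accepted exactly when $x\in P$.

Let $Q$ be her own leaf. Then $x\in P$ exactly when $K_x\subseteq A_{j(Q)}$. Since $A_{j(Q)}$ either contains or misses $K_x$, and $2\tau>\Delta$, this holds exactly when she is accepted under $H_{j(Q)}$. She therefore receives her nominal outcome.

The only points left are within distance $\Delta$ of a wall of their own leaf. By Lemma A.2, rescaled and with $\Delta$ in place of $\tau$, they have volume at most $C_d\Delta G^{1/d}$. Multiplying the two volume bounds by $\rho$ and adding the bound on $\|V-\boldsymbol\ell(p)\|_\infty$ proves the theorem. ∎
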